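# Degrees of Freedom as a Clock: Curve Checking After Bandwidth Selection on Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

The generalized likelihood ratio (GLR) test compares a parametric model with a local polynomial fit. Its classical null theory requires a regular design and a bandwidth fixed in advance. This article removes both requirements for varying-coefficient models of fixed dimension, with one scalar bandwidth, a kernel that decreases along rays, and iid errors having more than four moments. The starting point is that, on every design, the squared Frobenius distance between two smoother matrices is at most the difference of their degrees of freedom (DF). The GLR statistic is standardized by its estimated variance, floored at a multiple of the DF. As a process in the bandwidth, it is then shown to be close to a Gaussian process once the DF are large, with constants free of the design and the sample size. Its maximum over a set of bandwidths that meets $J\to\infty$ dyadic ranges of DF is at most $(2\log J)^{1/2}+o_P(1)$, with equality when the floor is inactive. A critical curve depending only on the DF protects against every bandwidth selector on every design if it passes the integral test of the law of the iterated logarithm. This condition is necessary already for univariate regression with normal errors and a compactly supported kernel. A finite-sample power bound is also given.

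KEY WORDS: Bandwidth selection; Generalized likelihood ratio; Law of the iterated logarithm; Local polynomial regression; Varying-coefficient model; Wilks phenomenon.

## 1. INTRODUCTION

A data analyst who smooths a scatterplot usually lets the data choose the bandwidth, and then asks whether the fitted curve departs from a simpler model. Zhang (2003a) proposed to calibrate both steps by the degrees of freedom (DF) of Hastie and Tibshirani (1990). She also noted a conflict between them. The null distribution of the generalized likelihood ratio (GLR) statistic was derived for deterministic bandwidths tending to 0, and a data-driven bandwidth does not behave in that way under the null hypothesis. A separate fixed bandwidth was therefore prescribed for testing. The concern is a practical one, because a selected bandwidth can favor rejection (Härdle and Huang 2020). This article asks whether the DF can calibrate the test however the bandwidth is chosen, and whatever the design.

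Several partial answers are available. Fan, Zhang, and Zhang (2001) showed that the limiting null law of the GLR statistic is free of nuisance parameters, the Wilks phenomenon, for one bandwidth sequence and a smooth design density. Zhang (2003b) combined GLR statistics at several bandwidths. Horowitz and Spokoiny (2001) and Guerre and Lavergne (2005) obtained rate-optimal tests from geometric grids of bandwidths under regularity conditions on the design. Armstrong and Kolesár (2018) gave an asymptotic correction for a search over bandwidths in inference at a single point.

More is known for smoothers with algebraic structure. Fan (1996) calibrated a maximum over nested projections. Baraud, Huet, and Laurent (2003) used projections to build adaptive tests for arbitrary designs with normal errors. Kneip (1994) developed a design-free theory for ordered symmetric smoothers. Local polynomial smoother matrices are generally not symmetric and do not commute, so they fall outside those theories.

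The development herein shows that local polynomial smoothers nevertheless behave like nested projections when indexed by their DF. The setting is a parametric null hypothesis, a scalar bandwidth, a kernel decreasing along rays, and iid errors with more than four moments. The variance used to standardize the GLR statistic is floored at a multiple of the DF. The results are as follows.

1. Zhang's (2003a) inequality $\mathrm{tr}(\mathbf S_h^T\mathbf S_h)\le\mathrm{tr}(\mathbf S_h)$ is the diagonal case of a comparison between the whole family $\{\mathbf S_h\}$ and Brownian motion, with the DF as time (Theorem 1).

2. The GLR process admits a Gaussian approximation whose error is a negative power of the DF, uniformly over designs (Theorem 2). When the floor is inactive, the effective number of tests in a bandwidth search is, to first order, the number of dyadic ranges of DF visited (Theorem 3).

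3. The classical integral test identifies critical curves that protect against all bandwidth selectors on all designs, and it cannot be weakened (Theorem 4). The resulting test has guaranteed level and power (Theorem 5).

Section 2 treats the smoother matrices. Section 3 studies the null distribution of the GLR process, and Section 4 applies it to model assessment. Section 5 discusses the limits of the results. Conditions and proofs are in the Appendix.

## 2. DEGREES OF FREEDOM OF THE LOCAL POLYNOMIAL SMOOTHER

### 2.1 Varying-Coefficient Model and Smoother Matrix

Let $(U_i,X_i)\in\mathbb R^r\times\mathbb R^d$, $i=1,\dots,n$, be fixed, and suppose that

$$Y_i=m_i+\sigma\varepsilon_i,\qquad E\varepsilon_i=0,\quad E\varepsilon_i^2=1. \tag{1}$$

In the varying-coefficient model, $m_i=\sum_{k=1}^d a_k(U_i)X_{ki}$. Ordinary nonparametric regression is the case $d=1$, $X_i\equiv1$. Ties, gaps, outlying points, and collinear covariates are all allowed. Random designs independent of the errors are covered by conditioning.

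Let $z_i\in\mathbb R^q$ list the products of the entries of $X_i$ with the monomials in $U_i$ of degree at most $p$. Let $\mathcal V\subset\mathbb R^n$ be the space of vectors $(z_i^T\beta)_{i\le n}$. Normalize the kernel by $K(0)=1$, and put $w_{ij}(h)=K\{(U_j-U_i)/h\}$.

The local polynomial fit at observation $i$ is $z_i^T\hat\beta$, where $\hat\beta$ minimizes $\sum_jw_{ij}(h)(Y_j-z_j^T\beta)^2$. Because $w_{ii}=1$, this value is unique even if $\hat\beta$ is not. The fitted vector is $\mathbf S_h\mathbf y$, where

$$\mathbf S_h(i,j)=w_{ij}(h)\,z_j^T\Big\{\sum_kw_{ik}(h)z_kz_k^T\Big\}^{+}z_i, \tag{2}$$

and $+$ denotes the Moore–Penrose inverse. Each $\mathbf S_h$ reproduces the vectors in $\mathcal V$. Write

$$D_h=\mathrm{tr}(\mathbf S_h).$$

The Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|$ is the Euclidean or operator norm. Unless stated otherwise, $C$ and $\gamma$ are positive constants depending only on $K$, $p$, $d$, $r$, the moment bound in Condition (A), and the constant $\theta$ of Section 3. **They never depend on $n$ or on the design.** The value of $C$ may change between occurrences.

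### 2.2 Comparison With Nested Projections

Nested orthogonal projections $\mathbf P_k$ of rank $k$ satisfy $\mathrm{tr}(\mathbf P_k\mathbf P_l)=\min(k,l)$, which is the covariance function of Brownian motion. The first theorem shows that this function dominates every local polynomial family.

*Theorem 1.* Assume conditions (A1) and (A2); see the Appendix. The following hold for every design.

(a) Each $\mathbf S_h(i,i)$ is nonincreasing in $h$, and $1\le\dim\mathcal V\le D_h\le n$.

(b) For all bandwidths $h_1,\dots,h_J$ and real numbers $c_1,\dots,c_J$,

$$\Big\|\sum_kc_k\mathbf S_{h_k}\Big\|_F^2\le\sum_k\sum_lc_kc_l\min(D_{h_k},D_{h_l}). \tag{3}$$

Equality holds if $K$ takes only the values 0 and 1. In particular,

$$\|\mathbf S_h-\mathbf S_g\|_F^2\le|D_h-D_g|. \tag{4}$$

(c) $\|\mathbf S_h\|\le C$ for all $h$.

The case $J=1$ of (3) is part of Zhang's (2003a) inequality (14); see also Loader (1999, chap. 2). For the uniform kernel, equality is the familiar covariance identity for least squares estimates from nested samples.

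By (4), the DF determine the smoother. An irregular design may make $\mathbf S_h$ change abruptly with $h$, but only when the DF change too. Inequality (3) also implies that smoothers with very different DF, scaled by $D_h^{-1/2}$, are nearly orthogonal on average. These two facts give, respectively, the upper and lower bounds of Section 3.

The proof works row by row, and this yields an exact statement about a bandwidth search at one design point.

*Corollary 1.* Assume (A1), (A2), and independent normal errors. Let $\mathbb B$ be standard Brownian motion. For every $i$, every set $H$ of bandwidths, and every continuous function $b\ge0$,

$$P\big\{|(\mathbf S_h\mathbf y-E\mathbf S_h\mathbf y)_i|\le\sigma b(\mathbf S_h(i,i))\ \text{for all }h\in H\big\}\ge P\big\{|\mathbb B(t)|\le b(t)\ \text{for all }t\in\mathcal T\big\},$$

where $\mathcal T=\{\mathbf S_h(i,i):h\in H\}$.

This is a conservative finite-sample counterpart of the correction of Armstrong and Kolesár (2018).

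## 3. NULL DISTRIBUTION OVER ALL BANDWIDTHS

### 3.1 The Standardized Statistic

Consider the hypothesis

$$H_0:\ \mathbf m=(m_1,\dots,m_n)^T\in\mathcal L, \tag{5}$$

where $\mathcal L$ is a given subspace of $\mathcal V$. Constancy of all the coefficient functions is the leading example. Let $\mathbf P_0$ be the orthogonal projection onto $\mathcal L$. Put $\mathbf\Pi=\mathbf I-\mathbf P_0$, $N=n-\dim\mathcal L\ge1$, and $\mathbf R_h=\mathbf I-\mathbf S_h$.

With $\mathrm{RSS}_0=\|\mathbf\Pi\mathbf y\|^2$ and $\mathrm{RSS}_1(h)=\|\mathbf R_h\mathbf y\|^2$, the GLR statistic is $\lambda_n(h)=(n/2)\log\{\mathrm{RSS}_0/\mathrm{RSS}_1(h)\}$. It is convenient to use its increasing transform

$$T_h=N\{1-e^{-2\lambda_n(h)/n}\}=\frac{\mathrm{RSS}_0-\mathrm{RSS}_1(h)}{\hat\sigma^2},\qquad\hat\sigma^2=\mathrm{RSS}_0/N.$$

Define

$$\mathbf A_h=\mathbf\Pi-\mathbf R_h^T\mathbf R_h,\qquad\nu_h=\mathrm{tr}(\mathbf A_h)=\mathrm{tr}(2\mathbf S_h-\mathbf S_h^T\mathbf S_h)-\dim\mathcal L,\qquad\mathbf B_h=\mathbf A_h-\frac{\nu_h}N\mathbf\Pi.$$

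Then $T_h-\nu_h=\mathbf y^T\mathbf B_h\mathbf y/\hat\sigma^2$. With $\kappa=E\varepsilon_1^4$, the variance of $\boldsymbol\varepsilon^T\mathbf B_h\boldsymbol\varepsilon$ is

$$v_h=2\|\mathbf B_h\|_F^2+(\kappa-3)\sum_i\mathbf B_h(i,i)^2. \tag{6}$$

The kurtosis term is needed because an arbitrary design can have large leverages. Let $\hat v_h$ be (6) with $\kappa$ replaced by $\hat\kappa=n\sum_i(\mathbf\Pi\mathbf y)_i^4/\mathrm{RSS}_0^2$. Fix $\theta\in(0,1]$ and put

$$Z_h=\frac{T_h-\nu_h}{\{\max(\hat v_h,\theta D_h)\}^{1/2}}, \tag{7}$$

with $Z_h=0$ if $\mathrm{RSS}_0=0$.

The floor $\theta D_h$ guards against degenerate fits. For example, $v_h=0$ at interpolation. For regular designs, the variance formula of Fan et al. (2001) corresponds to a ratio $v_h/D_h$ between 2.1 and 2.3 for every entry of Zhang's (2003a) Table 1, well above the floor.

### 3.2 Gaussian Approximation

Call $O_k=\{h:2^k\le D_h<2^{k+1}\}$, $k\ge0$, the $k$th *octave*. Let $J(H)$ be the number of octaves that a set $H$ of bandwidths meets. Put

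$$\omega_h=\{\max(v_h,\theta D_h)\}^{1/2},\qquad\mathbf M_h=\mathbf B_h/\omega_h,\qquad Q_h=\boldsymbol\varepsilon^T\mathbf M_h\boldsymbol\varepsilon.$$

With iid standard normal variables $\xi_{ij}$, the process

$$G_h=\sqrt2\sum_{i\ne j}\mathbf M_h(i,j)\xi_{ij}+\sqrt{\kappa-1}\sum_i\mathbf M_h(i,i)\xi_{ii}$$

is Gaussian with the covariance of $Q_h$. Its variance is at most 1, and equals 1 when $v_h\ge\theta D_h$.

*Theorem 2.* Assume Condition (A) and $H_0$. There are constants $C$ and $\gamma$ with the following property. Let $D\ge1$, and let $H$ be a set of bandwidths with $D_h\ge D$ on $H$ and $J(H)\le D^\gamma$. Then the two processes can be defined on one probability space so that

$$P\Big\{\sup_{h\in H}|Z_h-G_h|>CD^{-\gamma}\Big\}\le CD^{-\gamma}. \tag{8}$$

For a single bandwidth with $v_h\ge\theta D_h$, it follows that

$$\sup_x|P(Z_h\le x)-\Phi(x)|\le CD_h^{-\gamma}.$$

Thus, apart from this variance condition, the Wilks phenomenon needs only $D_h\to\infty$. No design density is involved. At the other extreme, $J(H)\le1+\log_2n$ for every $H$. One coupling therefore covers all bandwidths with $D_h\ge(1+\log_2n)^{1/\gamma}$.

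The passage from quadratic forms to normal vectors uses established ideas (Rotar' 1979; de Jong 1987; Nourdin, Peccati, and Reinert 2010; Koike 2019). Theorem 1 is what makes them apply to a continuum of bandwidths and to all designs.

### 3.3 The Cost of a Bandwidth Search

*Theorem 3.* Assume Condition (A) and $H_0$. Take any sequence of designs and bandwidth sets $H_n$ with $J_n=J(H_n)\to\infty$. Then

$$\sup_{h\in H_n}Z_h\le(2\log J_n)^{1/2}+o_P(1).$$

If $v_h\ge\theta D_h$ on $H_n$, then

$$\sup_{h\in H_n}Z_h-(2\log J_n)^{1/2}\xrightarrow{P}0. \tag{9}$$

In (9), the design, the kernel, and the fineness of the search enter only through $J_n$. To this order, searching all of $H_n$ costs as much as performing $J_n$ independent tests. The next result verifies the variance condition for evenly spread designs.

*Corollary 2.* Assume Condition (A) and $H_0$, with $d=1$, $X_i\equiv1$, $K$ of bounded support, and a fixed error law with $\kappa>1$. Suppose that $U_i\in[0,1]^r$. Suppose also that, for some $c_0>0$, each subcube of side $\ell\ge n^{-1/(2r)}$ contains between $c_0n\ell^r$ and $n\ell^r/c_0$ design points. Then there are $h_0,\theta_0>0$, depending also on $c_0$ and $\kappa$, such that for $\theta\le\theta_0$,

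$$\sup\{Z_h:n^{-1/(2r)}\le h\le h_0\}=(2\log\log n)^{1/2}+o_P(1).$$

## 4. MODEL ASSESSMENT

### 4.1 Critical Curves

Theorem 3 shows that no constant critical value protects against all bandwidth selectors. The natural remedy is a critical value that grows with the DF of the selected fit. Let $\psi:[1,\infty)\to[1,\infty)$ be nondecreasing, and put

$$I_\psi(D)=\int_D^\infty\psi(t)e^{-\psi(t)^2/2}\,\frac{dt}t.$$

*Theorem 4.* Assume Condition (A) and $H_0$.

(a) For every design and every $D\ge4$,

$$P\{Z_h>\psi(D_h)\text{ for some }h\text{ with }D_h\ge D\}\le C\{I_\psi(D/4)+D^{-\gamma}\}. \tag{10}$$

(b) Suppose that $I_\psi(1)=\infty$. Let $r=d=1$ and $X_i\equiv1$, let $\mathcal L$ consist of the constant vectors, let $K$ have bounded support, and let the errors be normal. Then, for every $p$ and $D$, the supremum of the probability in (10) over $n$ and all designs equals 1.

The criterion $I_\psi(1)<\infty$ is the Kolmogorov–Erdős–Feller test for upper functions of a random walk. It is met by

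$$\psi_0(t)=(2\log\log t+4\log\log\log t)^{1/2},\qquad t\ge16, \tag{11}$$

extended as a constant to $t<16$. It fails if 4 is replaced by 3.

### 4.2 Level and Power

Fix $\psi$ with $I_\psi(1)<\infty$, and let

$$W=\sup_{h>0}\{Z_h-\psi(D_h)\}_+.$$

Let $\hat h$ be any data-dependent bandwidth. It may come from cross-validation, from Zhang's empirical generalized cross-validation, or from looking at plots. The rule

$$\text{reject }H_0\text{ if }Z_{\hat h}>\psi(D_{\hat h})+c, \tag{12}$$

with $c\ge0$, has size at most $P(W>c)$. Rejecting when $W>c$ amounts to searching over all bandwidths.

*Theorem 5.* Assume Condition (A) and $I_\psi(1)<\infty$.

(a) For each $\alpha\in(0,1)$ there is a constant $c_\alpha$ such that $P(W>c_\alpha)\le\alpha$ under $H_0$, for every $n$ and every design.

(b) Suppose that $n\to\infty$ along designs such that, for each fixed $D$,

$$\sup_{h:D_h\le D}\ \max_i\sum_j\mathbf A_h(i,j)^2\to0. \tag{13}$$

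Then the Lévy distance between the null law of $W$ and its null law under normal errors tends to 0.

(c) For each $c\ge0$ and $\beta\in(0,1)$ there is a constant $C_1$, free of $n$ and the design, with the following property. If the mean vector $\mathbf m$ satisfies, for some $h$,

$$\|\mathbf R_h\mathbf m\|\le\tfrac12\|\mathbf\Pi\mathbf m\|,\qquad C_1D_h\psi(D_h)^2\le n,\qquad\|\mathbf\Pi\mathbf m\|^2\ge C_1\sigma^2D_h^{1/2}\psi(D_h), \tag{14}$$

then $P(W>c)\ge1-\beta$.

Under normal errors the null law of $W$ involves no unknown parameter, so $c$ can be found by simulation on the observed design. Part (a) says that the simulated quantile is bounded over all designs and sample sizes. Part (b) is a Wilks phenomenon for the entire search, including the large bandwidths at which $Z_h$ is not approximately normal. Its condition (13) says that no single observation matters to the fits of bounded DF.

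*Corollary 3.* Assume Condition (A), and let $K$ have bounded support. Suppose that $U_i\in[0,1]^r$ and that $n^{-1}\sum_i\|X_i\|^2$ is bounded. Let the coefficient functions lie in a fixed Hölder ball of order $s\in(r/4,p+1]$. Take $\psi=\psi_0$, and fix $\sigma$, $c$, and $\beta$. There is a constant $C_2$ such that, for large $n$ and uniformly over such designs, $P(W>c)\ge1-\beta$ whenever

$$n^{-1/2}\|\mathbf\Pi\mathbf m\|\ge C_2\big(n^{-1}\sqrt{\log\log n}\big)^{2s/(4s+r)}.$$

This is the optimal adaptive rate for regular problems (Spokoiny 1996; Horowitz and Spokoiny 2001). The GLR test attains it without knowledge of $s$ and without any condition on how the design points are spread.

## 5. DISCUSSION

The trace of a local polynomial smoother is usually regarded as a rough count of parameters. Theorem 1 gives it an exact role: it bounds how far the smoother moves as the bandwidth changes. This is why a correction for bandwidth selection can be written in terms of the DF alone.

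The results have several limits. First, the constants are not given numerically, and the exponent $\gamma$ from the proof is small. In practice $c$ in (12) should be simulated. Second, the null hypothesis is parametric. Hypotheses with nonparametric nuisance functions bring in smoothing bias and are not covered. Third, the comparison (3) uses the total ordering of the weights, so separately varying bandwidths for the coordinates of $U$ are not covered either. Finally, the DF here are exact traces, because closed-form approximations to them need not be accurate on irregular designs.

## APPENDIX: PROOFS OF MAIN RESULTS

### Condition (A)

(A1) The design is fixed and arbitrary, except that not all $X_i$ are 0. The integers $p$, $d$, and $r$ are fixed.

(A2) $K(0)=1$, $K$ is continuous at 0, and $0\le K(t)\le K(ct)$ for $0\le c\le1$. The function $(1+\|t\|)^{r+1}K(t)$ is bounded.

(A3) The errors are iid with mean 0 and variance 1, and $E|\varepsilon_1|^{4+\delta}\le\mu$ for given $\delta\in(0,2]$ and $\mu<\infty$.

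Condition (A2) covers the uniform, Epanechnikov, biweight, triweight, and normal kernels, and their products. Put $a=2+\delta/2\in(2,3]$ and $b=a/2-1\in(0,1/2]$. For random variables, $\|\cdot\|_a$ is the $L_a$ norm. The coordinate vectors of $\mathbb R^n$ are $e_i$.

### Proof of Theorem 1 and Corollary 1

Fix $i$. For $w\in[0,1]^n$ with $w_i>0$, put $\Gamma_w=\sum_jw_jz_jz_j^T$ and $\Lambda(w)=z_i^T\Gamma_w^+z_i$. Define

$$f_w(j,t)=I(t\le w_j)\,z_j^T\Gamma_w^+z_i$$

as an element of $L_2(\{1,\dots,n\}\times[0,1])$. The vector $z_i$ lies in the range of $\Gamma_w$. Hence, if $w\le w'$ coordinatewise,

$$\langle f_w,f_{w'}\rangle=z_i^T\Gamma_w^+\Gamma_w\Gamma_{w'}^+z_i=\Lambda(w'). \tag{A.1}$$

In particular, $\Lambda(w)-\Lambda(w')=\|f_w-f_{w'}\|^2\ge0$.

The weights $w(h)=(w_{ij}(h))_j$ are nondecreasing in $h$, and $\Lambda(w(h))=\mathbf S_h(i,i)$. This proves the monotonicity in (a). Comparing with $w'=(1,\dots,1)$ and summing over $i$ gives $D_h\ge\dim\mathcal V$.

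Next, $\int_0^1f_{w(h)}(j,t)\,dt=\mathbf S_h(i,j)$. Jensen's inequality and (A.1) give

$$\sum_j\Big\{\sum_kc_k\mathbf S_{h_k}(i,j)\Big\}^2\le\sum_k\sum_lc_kc_l\min\{\mathbf S_{h_k}(i,i),\mathbf S_{h_l}(i,i)\}, \tag{A.2}$$

with equality for weights in $\{0,1\}$. For every $i$, the minimum is attained at the larger bandwidth. Summing over $i$ therefore gives (3). The one-term case of (A.2) gives $\mathbf S_h(i,i)\le1$, and so $D_h\le n$.

For (c), choose $c>0$ with $K\ge1/2$ on $[-c,c]^r$, and partition $\mathbb R^r$ into cubes of side $ch$. If $U_i$ lies in the cube $E$, then $w_{ij}(h)\ge I(U_j\in E)/2$. By the monotonicity of $\Lambda$,

$$\sum_{i:U_i\in E}\mathbf S_h(i,i)\le2\sum_{i:U_i\in E}z_i^T\Big(\sum_{j:U_j\in E}z_jz_j^T\Big)^+z_i\le2q. \tag{A.3}$$

Summing over cubes and using the decay of $K$ gives $\max_j\sum_i\mathbf S_h(i,i)w_{ij}(h)\le C$. By (2) and the Cauchy–Schwarz inequality,

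$$(\mathbf S_hx)_i^2\le\mathbf S_h(i,i)\sum_jw_{ij}(h)x_j^2.$$

Summing over $i$ proves (c).

The same calculation bounds the bias. Suppose that for each $i$ some $t^{(i)}\in\mathcal V$ satisfies $t_i^{(i)}=x_i$, and $|x_j-t_j^{(i)}|\le\rho_j$ whenever $w_{ij}(h)>0$. Then $(\mathbf R_hx)_i=-\{\mathbf S_h(x-t^{(i)})\}_i$, so

$$\|\mathbf R_hx\|^2\le C\sum_j\rho_j^2. \tag{A.4}$$

For Corollary 1, (A.2) says that each finite-dimensional covariance matrix of $h\mapsto(\mathbf S_h\boldsymbol\varepsilon)_i$ is at most that of $h\mapsto\mathbb B(\mathbf S_h(i,i))$ in the positive semidefinite order. The centered normal law with the smaller covariance gives at least as much mass to every symmetric convex set (Anderson 1955). Both processes are continuous functions of $\mathbf S_h(i,i)$, so the inequality passes from finite sets to $H$. ∎

### Three Lemmas

*Lemma A.1.*

1. $0\le\nu_h\le2D_h$, $\|\mathbf B_h\|\le C$, and $\|\mathbf B_h\|_F^2\le CD_h$. Hence $\|\mathbf M_h\|_F\le C$ and $\|\mathbf M_h\|\le CD_h^{-1/2}$.
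2. If $h,g\in O_k$, then $\|\mathbf M_h-\mathbf M_g\|_F^2\le C2^{-k}|D_h-D_g|$.
3. If $h_1,\dots,h_J$ lie in distinct octaves, then $\|\sum_kc_k\mathbf M_{h_k}\|_F^2\le C\sum_kc_k^2$.

*Proof.* Write $\mathbf A_h=\mathbf S_h+\mathbf S_h^T-\mathbf S_h^T\mathbf S_h-\mathbf P_0$. Because $\mathbf R_h\mathbf P_0=0$, we have $\mathbf A_h\mathbf\Pi=\mathbf A_h$. Thus $\mathbf B_h$ is the Frobenius projection of $\mathbf A_h$ onto the orthogonal complement of $\mathbf\Pi$, and $\|\mathbf B_h\|\le2\|\mathbf A_h\|$. Part 1 follows from Theorem 1 and $\dim\mathcal L\le D_h$.

Theorem 1 also gives $\|\mathbf B_h-\mathbf B_g\|_F\le C|D_h-D_g|^{1/2}$. By (6), $v_h^{1/2}$ is a seminorm of $\mathbf B_h$, bounded by $C\|\mathbf B_h\|_F$. Hence $|\omega_h-\omega_g|\le C|D_h-D_g|^{1/2}$. Together with $\omega_h^2\ge\theta D_h$, this proves part 2.

For part 3, abbreviate $h_k$ to $k$. Observe that

$$\mathrm{tr}(\mathbf S_k^T\mathbf S_k\mathbf S_l^T\mathbf S_l)=\|\mathbf S_k\mathbf S_l^T\|_F^2\le C\min(D_k,D_l),\qquad\|\mathbf P_0\|_F^2\le\min(D_k,D_l).$$

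Apply these bounds and (3) to the four terms of $\mathbf A_k$ separately. This gives

$$\Big\|\sum_kc_k\mathbf M_k\Big\|_F^2\le C\sum_k\sum_l|c_kc_l|\frac{\min(D_k,D_l)}{(D_kD_l)^{1/2}}.$$

If the bandwidths are listed in order, the ratio is at most $2^{(1-|k-l|)/2}$. Its sum over $l$ is bounded, which proves part 3. ∎

By (4), $Z_h$, $Q_h$, and $G_h$ depend on $h$ only through $D_h$, and do so continuously. All suprema below are therefore measurable. An *$L$-cell* is one of the $L$ subsets of an octave obtained by cutting its range of DF into $L$ equal intervals.

*Lemma A.2.*

1. For $V=Q$ or $V=G$, every $L$-cell $E$, and every $k$,

$$\Big\|\sup_{h,g\in E}|V_h-V_g|\Big\|_a\le CL^{-1/2},\qquad\Big\|\sup_{h\in O_k}|V_h|\Big\|_a\le C.$$

2. There is $\gamma_1>0$ such that under $H_0$, with probability at least $1-Cn^{-\gamma_1}$,

$$|Z_h-Q_h|\le Cn^{-\gamma_1}|Q_h|\quad\text{for all }h.$$

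*Proof.* Whittle's (1960, thm. 2) inequalities state that, for independent centered variables, the $L_a$ norm of a linear form is at most a constant times the Euclidean norm of its coefficients. Likewise, the $L_a$ norm of a centered quadratic form is at most a constant times the Frobenius norm of its matrix. The constants depend on $a$ and on the moments of order $a$ and $2a$, respectively.

Because $\mathrm{tr}(\mathbf M_h)=0$, Lemma A.1 gives $\|V_h\|_a\le C$, and $\|V_h-V_g\|_a^2\le C2^{-k}|D_h-D_g|$ on $O_k$. In this metric an $L$-cell has diameter at most $CL^{-1/2}$ and $\eta$-packing number at most $1+C/(L\eta^2)$. The chaining inequality (van der Vaart and Wellner 1996, cor. 2.2.5) bounds the $L_a$ norm of the oscillation by

$$C\int_0^{CL^{-1/2}}\{1+C/(L\eta^2)\}^{1/a}d\eta\le CL^{-1/2},$$

since $a>2$. Taking $L=1$ gives the second bound.

Under $H_0$, $\mathbf\Pi\mathbf y/\sigma=\boldsymbol\varepsilon-\mathbf P_0\boldsymbol\varepsilon$. With probability at least $1-qn^{-1/4}$, both the $\ell_2$ and $\ell_4$ norms of $\mathbf P_0\boldsymbol\varepsilon$ are at most $n^{1/8}$. For $j=2,4$, the inequality of von Bahr and Esseen (1965) gives

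$$E\Big|n^{-1}\sum_i\varepsilon_i^j-E\varepsilon_1^j\Big|^{a/2}\le Cn^{-b}.$$

Hence, for some $\gamma_1>0$, $|\hat\sigma^2/\sigma^2-1|+|\hat\kappa-\kappa|\le Cn^{-\gamma_1}$ with the stated probability. Finally,

$$|\hat v_h-v_h|\le|\hat\kappa-\kappa|\,\|\mathbf B_h\|_F^2\le C|\hat\kappa-\kappa|\,\omega_h^2.$$

This proves part 2 for large $n$. Bounded $n$ is absorbed into $C$. ∎

The next lemma is a form of Piterbarg's (1996) inequality. A proof is included to show that the constant is uniform.

*Lemma A.3.* For $u\ge1$ and every $k$, $P(\sup_{h\in O_k}G_h>u)\le Cue^{-u^2/2}$.

*Proof.* Take a finite subset of an $L$-cell, with $L=\lceil u^2\rceil$. Let $g$ maximize the variance on this subset. Write $G_h=\rho_hG_g+V_h$, with $V$ independent of $G_g$. Then $|\rho_h|\le1$ and $V_g=0$, and the increments of $V$ have no larger variance than those of $G$.

Put $V^*=\max_hV_h\ge0$. Chaining gives $EV^*\le C/u$, and $\mathrm{var}(V_h)\le C/u^2$. Gaussian concentration then gives $Ee^{2uV^*}\le C$.

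The standard normal hazard rate is at most $2u$ on $(-\infty,u]$. Thus, with $\bar\Phi=1-\Phi$,

$$P(\max_hG_h>u)\le2E\bar\Phi(u-V^*)\le2\bar\Phi(u)Ee^{2uV^*}\le Cu^{-1}e^{-u^2/2}.$$

Let the subset increase to a dense one, and sum over the $L$ cells. ∎

### Proof of Theorem 2

Take $\gamma=\min(b^2/20,\gamma_1/2)$, $\eta=D^{-\gamma}$, and $L=\lceil D^{5\gamma/b}\rceil$.

*Step 1: Discretization.* Choose one bandwidth of $H$ in each $L$-cell that meets $H$. Index these by $l=1,\dots,m$, where $m\le D^\gamma L$. By Lemma A.2, the probability that $Q$ or $G$ oscillates by more than $\eta$ on one of these cells is at most

$$CmL^{-a/2}\eta^{-a}\le CD^\gamma L^{-b}\eta^{-3}\le CD^{-\gamma}.$$

*Step 2: Smoothing.* Let $F\subset\mathbb R^m$ be closed, and let $F^\eta$ be its closed $\eta$-neighborhood in the maximum norm. Rescale a fixed smooth density on $[-1,1]$ to $[-\eta,\eta]$, and convolve the indicator of $F^\eta$ with the product of $m$ copies. The result $f$ lies between the indicators of $F$ and $F^{2\eta}$.

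Each partial derivative of $f$ of order $j\le3$ is bounded by $C\eta^{-j}$. For an increment $\Delta$, put $x=\eta^{-1}\sum_l|\Delta_l|$. The remainder after the quadratic Taylor polynomial of $f$ is then at most $C\min(x^2,x^3)\le Cx^a$.

*Step 3: Replacement of the errors.* With $\zeta_i=\varepsilon_i^2-1$,

$$Q_l=\sum_{i\ne j}\mathbf M_l(i,j)\varepsilon_i\varepsilon_j+\sum_i\mathbf M_l(i,i)\zeta_i.$$

Replace the pairs $(\varepsilon_i,\zeta_i)$, one at a time, by independent normal pairs with the same mean and covariance. Call the final vector $Q^*$.

At step $i$ the vector is affine in the $i$th pair. Its increment is

$$\Delta_l=\mathbf M_l(i,i)\zeta_i+2\varepsilon_i\sum_{j\ne i}\mathbf M_l(i,j)\tilde\varepsilon_j,$$

where $\tilde\varepsilon_j$ is $\varepsilon_j$ or its replacement. The expected Taylor terms of orders 1 and 2 are unchanged by the replacement. Both before and after it, $\|\Delta_l\|_a\le C\|\mathbf M_le_i\|$.

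Let $\iota=\max_{l,i}\|\mathbf M_le_i\|$. Summing the remainders gives

$$|Ef(Q)-Ef(Q^*)|\le C\eta^{-a}m^{a-1}\sum_l\sum_i\|\mathbf M_le_i\|^a\le C(m/\eta)^a\iota^{a-2}. \tag{A.5}$$

By Lemma A.1, $\iota^{a-2}\le CD^{-b}$.

*Step 4: Normal approximation of $Q^*$.* For a standard normal vector $x\in\mathbb R^{2n}$, one can write $Q_l^*=x^T\mathbf E_lx+u_l^Tx$. Here $\mathbf E_l$ is the off-diagonal part of $\mathbf M_l$, padded with zeros. Thus $\mathrm{tr}(\mathbf E_l)=0$, $\|\mathbf E_l\|\le CD^{-1/2}$, and $\|\mathbf E_l\|_F+\|u_l\|\le C$. The vectors $Q^*$ and $G=(G_l)$ have the same covariance. Take them to be independent, and put

$$\Xi_{kl}=(u_k+\mathbf E_kx)^T(u_l+2\mathbf E_lx).$$

Then $E\Xi_{kl}=\mathrm{cov}(G_k,G_l)$, and

$$\mathrm{var}(\Xi_{kl})\le C\big(\|\mathbf E_ku_l\|^2+\|\mathbf E_lu_k\|^2+\|\mathbf E_k\mathbf E_l\|_F^2\big)\le C/D.$$

Gaussian integration by parts gives, for $0<t<1$,

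$$\frac d{dt}Ef\big(\sqrt t\,Q^*+\sqrt{1-t}\,G\big)=\frac12\sum_{k,l}E\Big\{\partial_{kl}f\big(\sqrt t\,Q^*+\sqrt{1-t}\,G\big)(\Xi_{kl}-E\Xi_{kl})\Big\}.$$

Hence $|Ef(Q^*)-Ef(G)|\le C(m/\eta)^2D^{-1/2}$.

*Step 5: Coupling.* The errors in Steps 3 and 4 total at most

$$C(m/\eta)^3D^{-b}\le CD^{6\gamma+15\gamma/b-b}\le CD^{-\gamma}.$$

Thus $P(Q\in F)\le P(G\in F^{2\eta})+CD^{-\gamma}$ for all closed $F$. By Strassen's (1965) theorem, this is equivalent to the existence of a coupling with $P(\max_l|Q_l-G_l|>2\eta)\le CD^{-\gamma}$. Extend the coupling to $\boldsymbol\varepsilon$ and $(\xi_{ij})$ by their conditional laws. Step 1 then gives $\sup_H|Q_h-G_h|\le4\eta$ outside an event of probability $CD^{-\gamma}$.

Finally, Lemma A.2 gives $P(\sup_H|Q_h|>D^\gamma)\le CD^{\gamma-a\gamma}\le CD^{-\gamma}$. Because $D\le n$ and $\gamma_1\ge2\gamma$, part 2 of that lemma allows $Q$ to be replaced by $Z$. ∎

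### Proof of Theorem 3

Write $J=J_n$ and $u=(2\log J)^{1/2}$. Note that $n\to\infty$. Fix $\eta>0$, and take $k_0$ so large that $C2^{-\gamma k_0}\le\eta$, with $C$ from Theorem 2. By Lemma A.2, the supremum of $Z_h$ over the octaves below $k_0$ is $O_P(1)$.

Apply Theorem 2 and Lemma A.3 to each remaining octave that meets $H_n$. The probability that $Z_h>u+2\eta$ somewhere in these octaves is at most

$$CJ(u+\eta)e^{-(u+\eta)^2/2}+C\sum_{k\ge k_0}2^{-\gamma k}\le o(1)+C2^{-\gamma k_0}.$$

Because $k_0$ can be arbitrarily large, the upper bound follows.

For the lower bound, choose one bandwidth of $H_n$ in each of the highest $\lceil J/2\rceil$ octaves that it meets. Their DF are at least $2^{\lfloor J/2\rfloor}$, so for large $J$ Theorem 2 applies to them jointly. The corresponding $G_h$ have unit variance. By part 3 of Lemma A.1, their covariance matrix has norm at most $C$, so each of its rows has Euclidean norm at most $C$.

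Put $\rho=1/\log J$. Each variable has correlation above $\rho$ with at most $C/\rho^2$ others. Greedy selection leaves $J'\ge J\rho^2/C$ variables with pairwise correlations at most $\rho$. By Slepian's inequality, their maximum is stochastically at least

$$\sqrt\rho\,\xi_0+\sqrt{1-\rho}\max_{1\le l\le J'}\xi_l,$$

where the $\xi_l$ are iid standard normal. This quantity equals $u+o_P(1)$. ∎

### Proof of Corollary 2

By (A.3), $D_h\le Ch^{-r}$. Put $\ell=\tau h$, where $\tau$ is a large constant. If $h_0$ is small, $[0,1]^r$ contains at least $(10\ell)^{-r}$ disjoint cubes of side $5\ell$. For each, take a function $\phi$ that is 1 on the concentric cube of side $\ell$, is 0 outside the concentric cube of side $3\ell$, and has Lipschitz constant at most $C/\ell$. Identify $\phi$ with its values at the design points.

Apply (A.4) with constant vectors $t^{(i)}$. One may take $\rho_j=C/\tau$ inside the cube of side $5\ell$ and $\rho_j=0$ elsewhere. For large $\tau$, the design assumption gives $\|\mathbf R_h\phi\|\le\|\phi\|/2$. Both $\phi$ and $\mathbf R_h\phi$ vanish outside that cube. Hence $\|\mathbf R_hx\|\le\|x\|/2$ on the span of all these vectors.

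Intersect this span with $\mathcal L^\perp$, which loses at most $q$ dimensions. Since $\nu_h/N\to0$ uniformly in the stated range, $x^T\mathbf B_hx\ge\|x\|^2/2$ on the intersection for large $n$. Therefore $\|\mathbf B_h\|_F^2\ge c_1h^{-r}$ for some $c_1>0$, if $h_0$ is small.

Lemma A.1 now shows that $D_h$ is of exact order $h^{-r}$, so $J_n$ is of exact order $\log n$. Moreover, $v_h\ge\min(2,\kappa-1)\|\mathbf B_h\|_F^2\ge\theta_0D_h$. Theorem 3 applies. ∎

### Proof of Theorem 4

(a) The function $\chi(u)=ue^{-u^2/2}$ decreases on $[1,\infty)$. For $k\ge1$, put $u_k=\min\{\psi(2^k),k+1\}$. Because $u_k2^{-\gamma k}$ is bounded, lowering $u_k$ by $C2^{-\gamma k}$ changes the bound of Lemma A.3 by at most a constant factor. (If the lowered value is below 1, then $\chi(u_k)$ is bounded away from 0 and the bound is trivial.) Theorem 2, applied to $O_k$, gives

$$P\Big\{\sup_{O_k}Z_h>\psi(2^k)\Big\}\le C\chi(u_k)+C2^{-\gamma k}\le C\int_{2^{k-1}}^{2^k}\chi(\psi(t))\frac{dt}t+C2^{-\gamma k}.$$

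Summing over $k$ with $2^k>D/2$ proves (10).

(b) Take $U_i=\rho^i$ and $h_k=\rho^{k+1/2}$, where $1\le k\le n-p-2$. Let $\rho\to0$ with $n$ fixed. At bandwidth $h_k$, each observation $i\le k$ is eventually alone in its window. The weights among the observations $i>k$ tend to 1, and those observations eventually give no weight to the first $k$.

On the points with $i>k$, the polynomials

$$\frac u{U_{k+l}}\prod_{t=1}^{l-1}\Big(1-\frac u{U_{k+t}}\Big),\qquad l=1,\dots,p,$$

converge to the coordinate vectors $e_{k+l}$. Together with the constant, they form a basis of the polynomials of degree at most $p$. Thus $\mathbf S_{h_k}$ converges to the orthogonal projection onto the span of $(1,\dots,1)^T$ and $e_1,\dots,e_j$, where $j=k+p$.

For this projection, the DF equal $j+1$ and $\nu=j$. As $n\to\infty$ with $j$ fixed, $\hat v\to2j\ge\theta(j+1)$ in probability, and the statistic (7) converges in probability to

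$$V_j=(2j)^{-1/2}\sum_{i\le j}(\varepsilon_i^2-1).$$

Feller's (1946) theorem applies to standardized sums of iid variables with a finite third moment. For a positive nondecreasing sequence $\varphi_j$, it states that $V_j>\varphi_j$ infinitely often, almost surely, if $\sum_jj^{-1}\varphi_je^{-\varphi_j^2/2}=\infty$. This condition holds for $\varphi_j=\psi(j+2)$.

Hence, given $\eta>0$, there is $j_1$ such that, with probability above $1-\eta$, $V_j>\psi(j+2)$ for some $j$ with $\max(D,p+1)\le j\le j_1$. This event is defined by finitely many strict inequalities. Choose first $n$ large and then $\rho$ small. Then $j\le D_{h_k}\le j+2$ for all these $j$, and the probability in (10) exceeds $1-2\eta$. ∎

### Proof of Theorem 5

(a) By Theorem 4(a), choose $k_0$ so that, with probability at least $1-\alpha/3$, the octaves from $k_0$ upward contribute nothing to $W$. For $n\ge n_0(\alpha)$, Lemma A.2 bounds $|Z_h|$ on the first $k_0$ octaves by a constant with probability at least $1-2\alpha/3$. For $n<n_0$, use the deterministic bound $|Z_h|\le N\|\mathbf B_h\|\theta^{-1/2}\le Cn_0$.

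(b) Fix $\eta>0$. By Theorem 4(a), the octaves above a fixed $k_0$ can be ignored with probability at least $1-\eta$, under either error law. Cut the others into $L$-cells, with $L$ large and fixed, and choose a representative $h_l$ of each nonempty cell. Let $\psi_l$ be the infimum of $\psi(D_h)$ on that cell. By Lemma A.2, with probability at least $1-2\eta-o(1)$, $W$ is within $2\eta$ of $\max_l(Q_{h_l}-\psi_l)_+$. The number of representatives is bounded, and they do not depend on the error law.

We have $\sum_i|\mathbf A_h(i,i)|\le2D_h+\|\mathbf S_h\|_F^2+\dim\mathcal L\le4D_h$. Condition (13) and $\nu_h^2/N\to0$ therefore give, at the representatives,

$$\sum_i\mathbf B_h(i,i)^2\to0,\qquad\max_i\|\mathbf B_he_i\|\to0.$$

By the first limit, the diagonal parts of $Q$ and $Q^*$ are $o_P(1)$, and the values of $\omega_h$ under the two laws differ by $o(1)$. By the second, the right side of (A.5) tends to 0 for each fixed $\eta$. Under both laws, therefore, $(Q_{h_l})$ is at vanishing Prokhorov distance from the same vector of off-diagonal quadratic forms in normal variables. Letting $\eta\to0$ completes the proof.

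(c) Take $\sigma=1$ and put $\rho=\|\mathbf\Pi\mathbf m\|$. In this part, $C$ may depend on $\beta$. If $C_1$ is large, (14) gives $N\ge n/2$ and $\nu_h/N\le1/4$. Hence

$$\mathbf m^T\mathbf B_h\mathbf m=\rho^2-\|\mathbf R_h\mathbf m\|^2-(\nu_h/N)\rho^2\ge\rho^2/2.$$

Also $\|\mathbf B_h\mathbf m\|\le C\rho$. By the Chebyshev and Markov inequalities, with probability at least $1-\beta$,

$$\mathbf y^T\mathbf B_h\mathbf y\ge\rho^2/2-C(\rho+D_h^{1/2}),\qquad\sum_i(\mathbf\Pi\mathbf y)_i^4\le C(n+\rho^4).$$

Because $\hat\kappa\ge1$, on this event

$$\hat\sigma^2\{\max(\hat v_h,\theta D_h)\}^{1/2}\le C\hat\sigma^2(\hat\kappa D_h)^{1/2}\le CD_h^{1/2}(1+\rho^2n^{-1/2}).$$

Since $\psi\ge1$, it follows that $Z_h>\psi(D_h)+c$ as soon as

$$\rho^2/2>C(1+c)\big\{\rho+D_h^{1/2}\psi(D_h)+\rho^2\psi(D_h)(D_h/n)^{1/2}\big\}.$$

This follows from (14) when $C_1$ is large. ∎

### Proof of Corollary 3

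Apply (A.4) with the Taylor polynomials of the coefficient functions at $U_i$. One may take $\rho_j$ to be a constant multiple of $h^s\|X_j\|$, so $\|\mathbf R_h\mathbf m\|^2=O(nh^{2s})$. By (A.3), $D_h\le Ch^{-r}$ for $h\le1$. Take

$$h=\big(n^{-1}\sqrt{\log\log n}\big)^{2/(4s+r)}.$$

Then $D_h^{1/2}\psi_0(D_h)=O(nh^{2s})$. Also $D_h\psi_0(D_h)^2=o(n)$, because $s>r/4$. Thus (14) holds when $C_2$ and $n$ are large. ∎
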